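# Top-Down Causal Discovery with Local Search: A Sharp Threshold for Low-Order Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery should use few conditional independence tests, each with a small conditioning set. For a graph with $d$ vertices and maximum degree $\Delta$, the PC algorithm conditions on at most $\Delta$ variables and uses $O(d^{\Delta+2})$ tests. Markov blanket methods use $O(d^2)$ tests but may condition on almost every variable. We determine how far the two goals can be reconciled, and show that for each $\Delta\ge4$ the answer depends on whether conditioning sets of size $(\Delta-1)^2$ are allowed. With a smaller limit that is at least $\Delta$, the optimal number of tests is $\Theta(d^\Delta)$, even if a topological ordering is supplied. With sets of size $(\Delta-1)^2$, a top-down algorithm recovers the Markov equivalence class from $O(d^{\lfloor\Delta/2\rfloor+2})$ tests, without an ordering or any parametric assumption. This essentially halves the exponent of PC. We also show that every method with bounded conditioning sets needs $\Omega(d^{\lfloor\Delta/2\rfloor})$ tests.

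## 1 Introduction

A *directed acyclic graph* (DAG) records which variables of a system act directly on which others. Without assumptions on the causal mechanisms, observational data determine this graph up to its *Markov equivalence class* (MEC). Constraint-based algorithms recover the MEC by testing *conditional independence* (CI).

Two quantities govern the cost of these algorithms. The number of tests drives the running time. The *order* of a test, meaning the size of its conditioning set, drives the sample size: for discrete or nonparametric data, the number of samples needed generally grows exponentially with the order.

Existing methods control only one of the two. On DAGs with $d$ vertices and maximum degree $\Delta$, PC [1] uses tests of order at most $\Delta$, but its guarantee is $O(d^{\Delta+2})$ tests. Markov blanket methods [3, 4, 5] use $O(d^2)$ tests for fixed $\Delta$, but their order can grow linearly with $d$. It has remained unclear whether the exponent of PC is the price of bounded order.

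**Contributions** We start from the idea of Hiremath et al. [2] that, when a graph is learned from the roots downward, the part already learned supplies small conditioning sets for the next tests. They use it to prune edges after an additive noise model has provided an ordering. We use it to learn the MEC from CI tests alone.

Let $Q_s$ be the least worst-case number of tests of order at most $s$ that learn every DAG with $d$ vertices and maximum degree at most $\Delta$. Let $Q_s^{\rm ord}$ be the same quantity when a topological ordering is given.

**Theorem 1.1.** *Fix $\Delta\ge4$ and $s\ge\Delta$, and let $d\to\infty$. The following bounds hold. The upper bounds are deterministic, and the lower bounds allow randomization.*

| | $\Delta\le s<(\Delta-1)^2$ | $s\ge(\Delta-1)^2$ |
|---|---|---|
| $Q_s$ | $\Theta(d^{\Delta})$ | $\Omega(d^{\lfloor\Delta/2\rfloor})$ and $O(d^{\lfloor\Delta/2\rfloor+2})$ |
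| $Q_s^{\rm ord}$ | $\Theta(d^{\Delta})$ | $\Theta(d^2)$ |

The exponent therefore drops at exactly $s=(\Delta-1)^2$: for $\Delta\ge4$ with an ordering, and for $\Delta\ge5$ without one. Our contributions are the following.

- We give an algorithm, Top-down Ancestral Growth (TAG), that uses $O(d^{\lfloor\Delta/2\rfloor+2})$ tests of order at most $(\Delta-1)^2$. To our knowledge, no bounded-order method was known to achieve an exponent below $\Delta$.
- We give a variant of TAG that keeps the order $\Delta$ of PC and uses $O(d^\Delta)$ tests.
- We prove that this variant is optimal for every order below $(\Delta-1)^2$.
- We prove that no bounded order improves the exponent of TAG by more than 2. Moreover, $O(d^2)$ tests are possible only with order $d^{1-O(1/\Delta)}$.

**Organization** Section 2 fixes the model. Section 3 develops the local tests and applies them when an ordering is known. Section 4 removes the ordering and presents TAG. Section 5 gives the lower bounds, and the appendices contain the proofs.

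**Related Work** One line of work reduces the number of tests and leaves their order unrestricted. MARVEL [5] uses $O(d^2+dk^22^k)$ tests for in-degree $k$, which is nearly optimal in that model. Shiragur et al. [6] and Franquesa Monés et al. [7] grow an ancestral set by discarding descendants of colliders. The latter use $d^{O(\omega)}$ tests, where $\omega$ is the size of the largest undirected clique of the essential graph. Both condition on the whole ancestral set. Our discarding rule is a low-order variant of theirs, which goes back to the rules in [13]. Substructures with exogenous parents appear in [14], and Markov boundaries within ancestral sets appear in [15].

A second line restricts the order. The papers [11, 12] describe what can be inferred from all low-order tests. Other methods save tests under bounded treewidth [9] or under further assumptions on the distribution [10].

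The closest work is that of Korhonen, Fomin and Parviainen [8], who study both costs for undirected Markov networks. They prove a lower bound by randomly relabeling a power of a path. That graph is chordal, so their argument also gives the exponent $\lfloor\Delta/2\rfloor-3$ for DAGs. Theorem 5.3 adapts their argument and raises the exponent by 3. Our upper bounds and the $\Omega(d^\Delta)$ lower bound rely on edge directions and need different arguments.

## 2 Preliminaries

Let $G=(V,E)$ be a DAG with $|V|=d$ in which each vertex has at most $\Delta$ neighbors, counting parents and children. Throughout, $\Delta\ge4$ and
$$\ell=\lfloor\Delta/2\rfloor .$$
For $S\subseteq V$, let $\mathrm{Pa}(S)$ be the union of the parent sets of its members. Let $\mathrm{An}[S]$ and $\mathrm{De}[S]$ be its ancestors and descendants, *including $S$ itself*. A set $A$ is *ancestral* if $\mathrm{An}[A]=A$. A directed path that starts outside an ancestral set never enters it.

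The *family* of a vertex $c$ is $\{c\}\cup\mathrm{Pa}(c)$. The *moral graph* $\mathcal M(S)$ has vertex set $\mathrm{An}[S]$, and joins two vertices if they lie in the family of some $c\in\mathrm{An}[S]$. A *v-structure* is a triple $x\to c\leftarrow y$ with $x,y$ nonadjacent.

We assume the Markov condition, faithfulness and no hidden variables. Thus $x\perp y\mid Z$ denotes both CI and d-separation, for distinct $x,y\notin Z$. Every DAG has a faithful distribution [19]. We use two standard results.

- **(F1)** $x\perp y\mid Z$ if and only if every path from $x$ to $y$ in $\mathcal M(\{x,y\}\cup Z)$ meets $Z$ [16].
- **(F2)** Two DAGs have the same d-separations, and are called *equivalent*, if and only if they have the same skeleton and v-structures [17]. If $x\perp y\mid Z$ and $c$ is a common neighbor of $x$ and $y$, then $x\to c\leftarrow y$ if and only if $c\notin Z$ [1]. Given the skeleton and v-structures of a DAG, an equivalent DAG can be built in polynomial time [18].

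**Definition 2.1** (Learner). A learner of order $s$ receives $V$ and $\Delta$, adaptively asks whether $x\perp y\mid Z$ for sets with $|Z|\le s$, and receives correct answers. For every $G$ it must output an equivalent DAG with probability at least $2/3$. Its *cost* is the largest number of tests it makes.

Constants in asymptotic notation may depend on $\Delta$, and on $s$ when $s$ is fixed. The next lemma collects three consequences of (F1) and (F2) (proof in Appendix A.1).

**Lemma 2.2.**

*(a) If a directed path from $x$ to $y$ avoids $Z$, then $x\not\perp y\mid Z$.*

*(b) If $\mathrm{Pa}(R)\subseteq R\cup Z$ and $Z\cup\{y\}$ is disjoint from $\mathrm{De}[R]$, then $x\perp y\mid Z$ for every $x\in R$.*

*(c) If $A$ is ancestral, replacing the induced graph $G[A]$ by an equivalent DAG yields a DAG equivalent to $G$ in which $A$ is ancestral.*

## 3 Known-Order Setting

In this section $A$ is an ancestral set, $G[A]$ has already been learned, and $w\notin A$.

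**Boundaries and Ancestors** The *boundary* $\partial_A(w)$ is the set of $a\in A$ that have a directed path to $w$ whose other vertices all lie outside $A$. We call $w$ *ready* if $\mathrm{Pa}(w)\subseteq A$. In that case $\partial_A(w)=\mathrm{Pa}(w)$. A proposed boundary can be checked, and ancestors can be found, with small conditioning sets (proof in Appendix A.2).

**Lemma 3.1.**

*(a) For $B\subseteq A$, we have $\partial_A(w)\subseteq B$ if and only if $a\perp w\mid B$ for all $a\in A\setminus B$.*

*(b) For $a\in A$, we have $a\in\mathrm{An}[w]$ if and only if $a\not\perp w\mid\mathrm{Pa}(a)$.*

**Local Conditioning Sets** To test for an edge $a\to w$, the Parent Discovery lemma of [2] conditions on parents of $a$ and on those parents of $w$ that come after $a$. This test needs a repair. Take the ordering $u,a,m,w$ and the edges
$$u\to m,\qquad a\to m,\qquad m\to w,\qquad u\to w .$$
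The prescribed set is $\{m\}$. It activates $a\to m\leftarrow u\to w$, so the test reports a false edge. We repair the test by also blocking the other parents of the children of $a$, and we rely on no lemma of [2].

For $a\in A$, let $\mathrm{Ch}'(a)$ be the set of children of $a$ in $A$ that have at most $\Delta-1$ parents. Define the *trimmed blanket*
$$\mathrm{Tb}(a)=\big(\mathrm{Pa}(a)\cup\mathrm{Ch}'(a)\cup\mathrm{Pa}(\mathrm{Ch}'(a))\big)\setminus\{a\}.$$
It can be read from $G[A]$, and it decides membership in the boundary with one test (proof in Appendix A.3).

**Lemma 3.2** (Trimmed Blanket). *Let $a\in A$. If $a$ has $\Delta$ neighbors in $A$, then $a\notin\partial_A(w)$. Otherwise $|\mathrm{Tb}(a)|\le(\Delta-1)^2$, and*
$$a\in\partial_A(w)\iff a\not\perp w\mid\mathrm{Tb}(a).$$

When this order is unavailable, we run a *tournament* for $w$ on a nonempty collection $\mathcal P$ of subsets of $A$. While two distinct sets remain, name them $P,P'$ so that some $a\in P'\setminus P$ exists. Discard $P'$ if $a\perp w\mid P$, and discard $P$ otherwise. This takes $|\mathcal P|-1$ tests (proof of the next lemma in Appendix A.4).

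**Lemma 3.3** (Tournament). *If $w$ is ready and $\mathrm{Pa}(w)\in\mathcal P$, then the surviving set is $\mathrm{Pa}(w)$.*

Applying these lemmas along an ordering gives our first two upper bounds (proof in Appendix A.5).

**Theorem 3.4.** *Given a topological ordering, $G$ can be recovered with at most $\binom d2$ tests of order at most $(\Delta-1)^2$, or with $O(d^\Delta)$ tests of order at most $\Delta$.*

## 4 Unknown-Order Setting

Without an ordering, we must also decide which vertices to add to $A$. We first find a set that depends on $A$ through few vertices. We then shrink that set until its edges can be found by local search.

**Pockets** A *pocket* for an ancestral set $A$ is a pair $(C,B)$ with
$$\emptyset\ne C\subseteq V\setminus A,\qquad B\subseteq A,\qquad |B|\le\Delta,\qquad \mathrm{Pa}(C)\subseteq C\cup B .$$
The set $A\cup C$ is then ancestral. Finding a pocket is the only step whose cost depends on the permitted order (proof in Appendix B.1).

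**Lemma 4.1** (Pocket Search). *Given an ancestral set $A\ne V$ and the graph $G[A]$, a pocket can be found with*

*(a) $O(d^2)$ tests of order at most $(\Delta-1)^2$, or*

*(b) $O(d^{\Delta-1})$ tests of order at most $\Delta$.*

**Reduction** For $x\in V$, let $W(x)$ be the set of vertices $w$ for which there are $y$ and $Z$ with $|Z|\le\ell$, $w\notin\{x,y\}\cup Z$, and
$$x\perp y\mid Z,\qquad w\not\perp x\mid Z,\qquad w\not\perp y\mid Z. \tag{1}$$
Removing $W(x)$ from a pocket that contains $x$ leaves a pocket, by the following lemma (proof in Appendix B.2).

**Lemma 4.2.** *We have $x\notin W(x)$, and every child of a vertex of $W(x)$ lies in $W(x)$.*

Call a pocket $(D,B)$ *reduced* if $D\cap W(x)=\emptyset$ for all $x\in D$. For $x\in D$, define the candidate neighbors
$$N(x)=\{y\in D\setminus\{x\}:\ x\not\perp y\mid Z\text{ for all }Z\subseteq V\setminus\{x,y\}\text{ with }|Z|\le\ell\}.$$
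The central fact is that tests of order $\ell$ leave only boundedly many candidates in a reduced pocket, although a vertex may have up to $\Delta$ parents (proof in Appendix B.3).

**Lemma 4.3** (Sparsity). *In a reduced pocket $(D,B)$, we have $|N(x)|\le(\Delta+1)^3$ for every $x\in D$.*

To see why, call a vertex *light* if it has at most $\ell$ parents, and group the vertices of $D$ by their last light ancestor in $D$. Reduction forces every edge entering the group of $v$ to come from $\mathrm{Pa}(v)$. The small set $\mathrm{Pa}(v)$ therefore separates the whole group from earlier groups. Every member of the group other than $v$ has more than $\Delta/2$ parents, whereas the average in-degree of any subgraph is at most $\Delta/2$. Each group must therefore be small.

**Top-down Ancestral Growth** Algorithm 1 combines these steps. Whenever a test finds $x\perp y\mid Z$, it records $Z$ as a separating set for $x,y$.

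> **Algorithm 1. TAG: Top-down Ancestral Growth**
>
> **input:** $V$ and $\Delta$. **initialize:** $A\gets\emptyset$ and $H\gets$ the empty graph.
>
> **Stage 1: Low-Order Tests.** Run all tests of order at most $\ell$, and compute $W(x)$ for every $x$.
>
> **while** $A\ne V$:
>
> - **Stage 2: Pocket Search.** Find a pocket $(C,B)$ by Lemma 4.1, using $H$ as $G[A]$.
> - **Stage 3: Reduction.** Set $D\gets C$. For each $x\in C$ in turn, if $x$ is still in $D$, set $D\gets D\setminus W(x)$.
> - **Stage 4: Local Search.** For each $x\in D$ and $y\in N(x)\cup B$, test $x\perp y\mid Z$ for all $Z\subseteq(N(x)\cup B)\setminus\{y\}$ with $|Z|\le\Delta$. Record $B$ as a separating set for all $x\in D$ and $y\in A\setminus B$.
> - **Stage 5: Update.** Set $A\gets A\cup D$. Join the pairs in $A$ that have no recorded separating set, determine the v-structures by (F2), and let $H$ be a DAG with this skeleton and these v-structures.
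>
> **return** $H$.

We prove correctness in Appendix B.4 and the complexity bounds in Appendix B.5.

**Theorem 4.4.** *Algorithm 1 returns a DAG equivalent to $G$.*

**Theorem 4.5.** *With Lemma 4.1(a), Algorithm 1 makes $O(d^{\ell+2})$ tests of order at most $(\Delta-1)^2$ and runs in time $O(d^{\ell+c})$. With Lemma 4.1(b), it makes $O(d^\Delta)$ tests of order at most $\Delta$ and runs in time $O(d^{\Delta+c})$. Here $c$ is an absolute constant and each test takes unit time.*

## 5 Lower Bounds

**Below the Threshold** The order in Lemma 3.2 cannot be lowered even by one without a large cost (proof in Appendix C.1).

**Theorem 5.1.** *If $\Delta\le s<(\Delta-1)^2$, then $Q^{\rm ord}_s=\Omega(d^\Delta)$.*

The construction links each candidate parent to a common grid by $(\Delta-1)^2$ disjoint paths in the moral graph. A test of lower order cannot cut them all. It therefore says nothing about the $\Delta-1$ hidden parents of a target unless it conditions on all of them, and there are linearly many targets.

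The same construction shows why we bound the total degree. If vertices may have many children, then no bounded order yields a similar saving (proof in Appendix C.2).

**Proposition 5.2.** *Fix $s\ge k\ge2$. Learning all DAGs of in-degree at most $k$ requires $\Omega(d^k)$ tests of order at most $s$, even when a topological ordering is given.*

**Above the Threshold** Without an ordering, finding even one independence can be expensive (proof in Appendix C.3).

**Theorem 5.3.** *For every $d>3\Delta$ and every $s$, possibly depending on $d$,*
$$Q_s\ \ge\ \frac{d^{\ell}}{3(\ell+1)(s+2)^{\ell+1}} .$$

In particular, a learner of cost $O(d^\gamma)$ with $\gamma<\ell$ needs order $\Omega(d^{\,1-(\gamma+1)/(\ell+1)})$. Large conditioning sets are thus unavoidable for methods that match the test count of Markov blanket algorithms. Appendix C.4 assembles Theorem 1.1 from the results above.

**Discussion** At its own order, PC is within a factor $O(d^2)$ of optimal, and TAG removes that factor. Raising the order does not change the exponent until the trimmed blankets fit, at which point the exponent falls to $\Delta/2+O(1)$. Three of the four entries in Theorem 1.1 are tight. In the fourth we place the exponent between $\ell$ and $\ell+2$ and do not determine it exactly. Our results concern worst-case counts of correctly answered tests. They assume a known degree bound, and the constants grow quickly with $\Delta$. We have not studied finite-sample performance or hidden confounding.

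# Appendix

## A Proofs for the Local Tests

### A.1 Proof of Lemma 2.2

(a) The path lies in $\mathrm{An}[y]$, so it is a path of $\mathcal M(\{x,y\}\cup Z)$. Apply (F1).

(b) Put $Y=\mathrm{An}[\{y\}\cup Z]$. This set is ancestral, and by hypothesis it is disjoint from $R$. Since $\mathrm{Pa}(R)\subseteq R\cup Z$, the set $R\cup Y$ is ancestral and contains $\mathrm{An}[\{x,y\}\cup Z]$. The family of a vertex of $Y$ misses $R$, and the family of a vertex of $R$ lies in $R\cup Z$. Hence every edge of $\mathcal M(\{x,y\}\cup Z)$ that leaves $R$ ends in $Z$. Apply (F1).

(c) All edges between $A$ and $V\setminus A$ point out of $A$, so the new graph is acyclic and $A$ remains ancestral. The skeleton is unchanged. A v-structure centered in $A$ lies inside $A$, and these are unchanged by (F2). Vertices outside $A$ keep their parents, so v-structures centered there are also unchanged. Apply (F2). ∎

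### A.2 Proof of Lemma 3.1

(a) Suppose $\partial_A(w)\subseteq B$, and put $R=\mathrm{An}[w]\setminus A$. Directed paths that start in $R$ stay outside $A$. Hence $\mathrm{De}[R]\cap A=\emptyset$ and $\mathrm{Pa}(R)\subseteq R\cup\partial_A(w)\subseteq R\cup B$. Lemma 2.2(b) gives $a\perp w\mid B$ for all $a\in A\setminus B$. Conversely, if $a\in\partial_A(w)\setminus B$, then its defining path avoids $B$, so $a\not\perp w\mid B$.

(b) A directed path from $a$ avoids $\mathrm{Pa}(a)$, so Lemma 2.2(a) gives the forward direction. If $a\notin\mathrm{An}[w]$, apply Lemma 2.2(b) with $R=\{a\}$, noting that $w\notin\mathrm{Pa}(a)\subseteq A$. ∎

### A.3 Proof of Lemma 3.2

A vertex of $\partial_A(w)$ has a child outside $A$, so it has at most $\Delta-1$ neighbors in $A$. This proves the first claim.

Now let $a$ have at most $\Delta-1$ neighbors in $A$. Each parent of $a$ contributes one vertex to $\mathrm{Tb}(a)$. Each member of $\mathrm{Ch}'(a)$ contributes itself and at most $\Delta-2$ other parents. Hence $|\mathrm{Tb}(a)|\le(\Delta-1)^2$.

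If $a\in\partial_A(w)$, its defining path avoids $\mathrm{Tb}(a)\subseteq A\setminus\{a\}$. So $a\not\perp w\mid\mathrm{Tb}(a)$.

Suppose $a\notin\partial_A(w)$. Put $S=\{a,w\}\cup\mathrm{Tb}(a)$, and note that $\mathrm{An}[S]\subseteq A\cup\mathrm{An}[w]$. Let $c\in\mathrm{An}[S]$ be a child of $a$. We claim that $c\in\mathrm{Ch}'(a)$.

- If $c\notin A$, then $c\in\mathrm{An}[w]$, and a directed path from $c$ to $w$ stays outside $A$. This gives $a\in\partial_A(w)$, a contradiction.
- If $c\in A$ has $\Delta$ parents, then it has no child in $G$, so $c\in S$. As $c\ne a,w$, we get $c\in\mathrm{Tb}(a)$. But each member of $\mathrm{Tb}(a)$ has a child or has at most $\Delta-1$ parents, a contradiction.

The claim follows, and so all neighbors of $a$ in $\mathcal M(S)$ lie in $\mathrm{Tb}(a)$. By (F1), $a\perp w\mid\mathrm{Tb}(a)$. ∎

### A.4 Proof of Lemma 3.3

Consider a comparison with $a\in P'\setminus P$. If $P=\mathrm{Pa}(w)$, then $a\perp w\mid P$ by Lemma 3.1(a), and $P'$ is discarded. If $P'=\mathrm{Pa}(w)$, then $a\to w$, so $a\not\perp w\mid P$ and $P$ is discarded. Thus $\mathrm{Pa}(w)$ is never discarded. ∎

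### A.5 Proof of Theorem 3.4

Process the vertices in the given order. When $w$ is processed, its set $A$ of predecessors is ancestral, $G[A]$ is known by induction, and $w$ is ready. Lemma 3.2 finds $\mathrm{Pa}(w)=\partial_A(w)$ with at most $|A|$ tests. This gives the first bound.

For the second bound, compute $\mathrm{An}[w]\cap A$ by Lemma 3.1(b). If it is empty, then $w$ is a root. Otherwise its last vertex $m$ is a parent of $w$. Run the tournament on the $O(d^{\Delta-1})$ subsets of $A$ that contain $m$ and have size at most $\Delta$. It returns $\mathrm{Pa}(w)$ by Lemma 3.3. Summing over $w$ gives $O(d^\Delta)$ tests, all of order at most $\Delta$. ∎

## B Proofs for TAG

### B.1 Proof of Lemma 4.1

It suffices to find $B\subseteq A$ with $|B|\le\Delta$ that contains $\partial_A(w)$ for some $w\notin A$. Given such a set, put
$$C=\{u\notin A:\partial_A(u)\subseteq B\}.$$
This set is nonempty, and Lemma 3.1(a) computes it with at most $d^2$ tests of order at most $\Delta$. Let $p$ be a parent of $u\in C$. If $p\in A$, then $p\in\partial_A(u)\subseteq B$. If $p\notin A$, then $\partial_A(p)\subseteq\partial_A(u)$, so $p\in C$. Thus $(C,B)$ is a pocket.

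(a) Compute every boundary by Lemma 3.2, and let $B$ be a smallest one. The first vertex of $V\setminus A$ in a topological ordering is ready, so $|B|\le\Delta$.

(b) Compute $\alpha(w)=\mathrm{An}[w]\cap A$ for all $w\notin A$ by Lemma 3.1(b). Let $A'$ be a smallest of these sets. If $A'=\emptyset$, take $B=\emptyset$. Otherwise put $U=\{w\notin A:\alpha(w)=A'\}$, and let $m$ be the last vertex of $A'$ in a topological ordering of $G[A]$. We make two observations.

1. *For each $u\in U$, the set $\mathrm{An}[u]\cap U$ contains a ready vertex.* A topologically first vertex $u'$ of $\mathrm{An}[u]\setminus A$ is ready. It satisfies $\alpha(u')\subseteq A'$, and minimality gives equality.
2. *Each ready $u\in U$ is a child of $m$.* On a directed path from $m$ to $u$, the vertex before $u$ lies in $\mathrm{Pa}(u)\subseteq A'$ and in $\mathrm{De}[m]$. By the choice of $m$, it equals $m$.

Set $k=\Delta$ if $|U|\le\Delta$, and $k=\Delta-1$ otherwise. We claim that $U$ contains a ready vertex with at most $k$ parents. For $|U|\le\Delta$ this follows from observation 1. For $|U|>\Delta$, observation 2 shows that some $u\in U$ is not ready. The ready vertex given by observation 1 is then a proper ancestor of $u$. It has a child, and so has at most $\Delta-1$ parents.

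For each $u\in U$, run the tournament on all sets $P$ with $m\in P\subseteq A$ and $|P|\le k$. Use Lemma 3.1(a) to check whether the survivor contains $\partial_A(u)$. By the claim, observation 2 and Lemma 3.3, some survivor passes this check. Take it as $B$.

The tournaments use $|U|\cdot O(d^{k-1})=O(d^{\Delta-1})$ tests in both cases. The other steps use $O(d^2)$ tests. All tests have order at most $\Delta$. ∎

### B.2 Proof of Lemma 4.2

The definition excludes $x$ from $W(x)$. Let $w,y,Z$ satisfy (1), and put $S=\{x,y\}\cup Z$. By (F1), there are paths avoiding $Z$ from $w$ to $x$ in $\mathcal M(\{w,x\}\cup Z)$ and from $w$ to $y$ in $\mathcal M(\{w,y\}\cup Z)$.

If $w\in\mathrm{An}[S]$, then both moral graphs are subgraphs of $\mathcal M(S)$. The two paths then connect $x$ to $y$ while avoiding $Z$, which contradicts $x\perp y\mid Z$. Hence $w\notin\mathrm{An}[S]$, and no child $c$ of $w$ lies in $S$.

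The graph $\mathcal M(\{c,x\}\cup Z)$ contains $\mathcal M(\{w,x\}\cup Z)$ and the edge between $w$ and $c$. So $c\not\perp x\mid Z$, and in the same way $c\not\perp y\mid Z$. Therefore $c\in W(x)$. ∎

### B.3 Proof of Lemma 4.3

Fix a topological ordering $<$ of $G$, and add a symbol $*$ that precedes every vertex. Recall that a vertex is light if it has at most $\ell$ parents in $G$. For $x\in D$, let $\lambda(x)$ be the last light vertex of $\mathrm{An}[x]\cap D$, or $*$ if there is none. The sets $T_v=\{x\in D:\lambda(x)=v\}$, which we call *groups*, partition $D$. The definition gives three properties.

- If $p,x\in D$ and $p\in\mathrm{An}[x]$, then $\lambda(p)\le\lambda(x)$.
- If $v\in D$ is light and $x\in D\cap\mathrm{De}[v]$, then $\lambda(x)\ge v$.
- If $v\in D$ is light, then $\lambda(v)=v$. In particular, each group contains at most one light vertex.

**Step 1: Edges entering a group.** We show that, for every light $v\in D$,
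$$\mathrm{Pa}(T_v)\subseteq T_v\cup\mathrm{Pa}(v),\qquad\text{and that}\qquad \mathrm{Pa}(T_*)\subseteq T_*\cup B. \tag{2}$$
The second inclusion follows from $\mathrm{Pa}(D)\subseteq D\cup B$ and the first property.

For the first inclusion, let $x\in T_v$ and $p\in\mathrm{Pa}(x)\setminus\mathrm{Pa}(v)$. Then $x$ is a proper descendant of $v$, so $x\notin\{v,p\}\cup\mathrm{Pa}(v)$. Suppose that $p\notin\mathrm{De}[v]$. Lemma 2.2(b) with $R=\{v\}$ and Lemma 2.2(a) give
$$v\perp p\mid\mathrm{Pa}(v),\qquad x\not\perp v\mid\mathrm{Pa}(v),\qquad x\not\perp p\mid\mathrm{Pa}(v).$$
Since $|\mathrm{Pa}(v)|\le\ell$, we get $x\in W(v)$, which is impossible in a reduced pocket.

Hence $p\in\mathrm{De}[v]$. It follows that $p\notin A$, so $p\in D$. Finally $v\le\lambda(p)\le\lambda(x)=v$, so $p\in T_v$.

**Step 2: Groups are small.** Let $T$ be a group. By (2), all parents of its members lie in $T\cup F$ for some $F$ with $|F|\le\Delta$. All but at most one member of $T$ have at least $\ell+1\ge(\Delta+1)/2$ parents. Counting the edges of $G[T\cup F]$ in two ways gives
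$$\frac{\Delta+1}{2}\,(|T|-1)\ \le\ \frac{\Delta}{2}\,(|T|+\Delta).$$
Therefore $|T|\le g$, where $g=\Delta^2+\Delta+1$.

**Step 3: Groups are separated.** Let $x,y\in D$ satisfy $\lambda(y)<\lambda(x)=v$ and $y\notin\mathrm{Pa}(v)$. By the second property, $y\notin\mathrm{De}[v]=\mathrm{De}[T_v]$. The set $\mathrm{Pa}(v)$ also misses $\mathrm{De}[v]$. By (2) and Lemma 2.2(b) with $R=T_v$, we have $x\perp y\mid\mathrm{Pa}(v)$. This statement has order at most $\ell$, so $y\notin N(x)$ and $x\notin N(y)$.

**Step 4: Counting.** By Step 3, each $y\in N(x)$ falls into one of three cases.

- $\lambda(y)=\lambda(x)$. There are at most $g$ such vertices.
- $\lambda(y)<\lambda(x)$ and $y\in\mathrm{Pa}(\lambda(x))$. There are at most $\ell$ such vertices.
- $\lambda(y)>\lambda(x)$ and $\lambda(y)$ is a child of $x$. There are at most $\Delta g$ such vertices.

Thus $|N(x)|\le(\Delta+1)g+\ell\le(\Delta+1)^3$. ∎

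### B.4 Proof of Correctness for TAG

We prove Theorem 4.4 by maintaining the following invariant at the start of each iteration.

> There is a DAG $G'$ equivalent to $G$ in which $A$ is ancestral and $G'[A]=H$. Every recorded separating set is valid, and every nonadjacent pair in $A$ has one.

The invariant holds for $A=\emptyset$. Assume that it holds at the start of an iteration. The DAG $G'$ has the same degrees and test answers as $G$, and the sets $W(x)$ depend only on those answers. We may therefore apply all preceding lemmas to $G'$. Parents and ancestors below refer to $G'$.

Stage 2 returns a pocket by Lemma 4.1. By Lemma 4.2, each removal in Stage 3 keeps the current vertex $x$ and keeps every parent in $D$ of a surviving vertex. So $(D,B)$ remains a pocket. Every vertex $x$ of the final set $D$ was present on its turn, so $W(x)$ was removed. The final pocket is therefore reduced.

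After Stage 4, consider a nonadjacent pair with $x\in D$ and $y\in A\cup D$.

- If $y\in A\setminus B$, then the recorded set $B$ is valid by Lemma 2.2(b) with $R=D$.
- If $y\in D\setminus N(x)$, then Stage 1 found a separating set.
- If $y\in B\cup N(x)$, we may assume that $y\notin\mathrm{De}[x]$. This is automatic for $y\in B$, and otherwise we can exchange $x$ and $y$ because $N$ is symmetric. Then $x\perp y\mid\mathrm{Pa}(x)$. Adjacent vertices are never separated, so $\mathrm{Pa}(x)\subseteq(N(x)\cup B)\setminus\{y\}$. Stage 4 therefore ran this test.

Stage 5 thus finds the skeleton of $G'[A\cup D]$, and by (F2) its v-structures. The new $H$ is equivalent to $G'[A\cup D]$. Since $A\cup D$ is ancestral, Lemma 2.2(c) restores the invariant.

Each iteration enlarges $A$. When $A=V$, the invariant says that $H$ is equivalent to $G$. ∎

### B.5 Test and Time Complexity for TAG

We prove Theorem 4.5. Stage 1 makes $O(d^{\ell+2})$ tests. There are at most $d$ iterations, so Stage 2 makes $O(d^3)$ tests in total under Lemma 4.1(a), and $O(d^\Delta)$ under Lemma 4.1(b). Stages 3 and 5 make none. By Lemma 4.3, Stage 4 makes $O(1)$ tests for each $x\in D$, and hence $O(d)$ in total. Since $3\le\ell+2\le\Delta$, the test counts follow. Only Lemma 4.1(a) uses order greater than $\Delta$.

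Computing the sets $W(x)$ from the answers of Stage 1 takes time $O(d^{\ell+3})$. Apart from enumerating tests, each iteration performs only set operations, a topological sort and the construction in (F2). These take polynomial time with an absolute exponent. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

**Construction.** Put $q=\Delta-1$ and $\kappa=q^2$, so that $s<\kappa$. For an integer $t\ge1$, build the following graph.

1. Take a set $R$ of $2qt$ roots.
2. Give each $r\in R$ its own $q$ children. Give each of these children $q-1$ further parents, all new roots. These $q+q(q-1)=\kappa$ new vertices are the *ports* of $r$.
3. Take a grid with $\kappa$ rows and $\kappa|R|$ columns, with edges directed rightward and downward. Assign each port its own column, and add an edge from the port to the top vertex of that column.
4. Add a path $m_1\to\cdots\to m_t$, and an edge from the bottom right corner of the grid to $m_1$.
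5. Add *targets* $v_1,\dots,v_t$ with $\mathrm{Pa}(v_j)=\{m_j\}\cup P_j$. Here $(P_1,\dots,P_t)$ is a uniformly random sequence of pairwise disjoint $q$-subsets of $R$.

Vertices of $R$, their children and the targets have degree at most $q+1=\Delta$. All other vertices have degree at most $4\le\Delta$. The graph has $2qt(1+\kappa+\kappa^2)+2t$ vertices. Choose the largest $t$ for which this is at most $d$, so that $t=\Theta(d)$, and pad with isolated vertices.

Only the sets $P_j$ are random. Give the learner a fixed topological ordering with the targets last. Every vertex from steps 1–3 is an ancestor of every $m_j$.

**Most tests are uninformative.** A test $(x,y,Z)$ *involves* $v_j$ if $v_j\in S=\{x,y\}\cup Z$. It *hits* a possible value $P$ of $P_j$ if it involves $v_j$ and $P\subseteq Z$.

*Claim. Fix $j$ and all $P_i$ with $i\ne j$. A test of order at most $s$ has the same answer for all values of $P_j$ that it does not hit.*

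If the test does not involve $v_j$, then the leaf $v_j$ lies outside $\mathrm{An}[S]$. So $\mathcal M(S)$ does not depend on $P_j$.

Suppose that it involves $v_j$. Then $\mathrm{An}[S]$ contains $m_j$ and every vertex from steps 1–3, so this set does not depend on $P_j$. Hence $\mathcal M(S)$ is the union of a fixed graph $\mathcal M_0$ and a clique on $\{v_j,m_j\}\cup P_j$.

Since $|Z|<\kappa$, some row of the grid avoids $Z$. For each $r\in R\setminus Z$, consider the $\kappa$ sets formed by a port of $r$ together with its column. They are pairwise disjoint, so one of them avoids $Z$. Its port is adjacent to $r$ in $\mathcal M_0$, and its column meets the chosen row. Thus all of $R\setminus Z$ lies in one component of $\mathcal M_0-Z$.

If $P_j\not\subseteq Z$, adding the clique merges this component with those of $\{v_j,m_j\}\setminus Z$, and it changes no other component. The resulting partition does not depend on $P_j$. By (F1), the claim follows.

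**Counting tests.** Take a learner of cost $Q$, and let $X_j$ be the number of its tests that involve $v_j$. Condition on its random bits and on all $P_i$ with $i\ne j$. Then $P_j$ is uniform over
$$L=\binom{q(t+1)}{q}\ge t^q$$
values. A test hits at most $h=\binom sq$ of them. Let $d$ be large enough that $L\ge6h$, and put $\tau=\lfloor L/(6h)\rfloor$.

Define a *reference run* by answering each test with the common answer from the claim. Stop this run if it asks a $(\tau+1)$-th test involving $v_j$, or more than $Q$ tests in total. The reference run does not depend on $P_j$, and its answered tests hit at most $\tau h\le L/6$ values.

If $P_j$ is none of these values and $X_j\le\tau$, then the actual run coincides with the reference run and has the same output. That output has the correct skeleton for at most one value of $P_j$. Removing the conditioning, we obtain
$$\Pr[\text{the output is correct and }X_j\le\tau]\ \le\ \frac16+\frac1L\ \le\ \frac13 .$$
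Hence $\Pr[X_j\ge\tau+1]\ge1/3$, and $\mathbb E X_j\ge L/(18h)$. Each test involves at most $s+2$ targets, so
$$(s+2)\,Q\ \ge\ \sum_{j=1}^t\mathbb E X_j\ \ge\ \frac{t^{q+1}}{18h}\ =\ \Omega(d^\Delta).\qquad∎$$

### C.2 Proof of Proposition 5.2

Use the construction of Appendix C.1 with $q=k-1$ and $\kappa=s+1$. In step 2, instead let the ports of $r$ be $\kappa$ new children whose only parent is $r$. Targets have in-degree $k$, and every other vertex has in-degree at most 2.

The claim used only that $s<\kappa$ and that each $r$ is adjacent in $\mathcal M_0$ to its $\kappa$ ports. Both facts still hold. The same count gives $\Omega(d^{q+1})=\Omega(d^k)$. ∎

### C.3 Proof of Theorem 5.3

We follow the random relabeling argument of [8] with a different graph. Let $G_0$ have vertices $1,\dots,d$ and edges
$$i\to j\iff j-i\in\{1,\dots,\ell-1\}\cup\{\ell+1\}.$$
Its degree is at most $2\ell\le\Delta$. Call a set of $\ell+1$ vertices a *cluster* if its largest and smallest elements differ by at most $\ell+1$. There are at most $(\ell+1)d$ clusters.

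*Claim. If $x\perp y\mid Z$ in $G_0$, then $S=\{x,y\}\cup Z$ contains a cluster.*

Suppose that $S$ contains no cluster, and let $j=\max S$. Since $\ell\ge2$, every edge $i\to i+1$ is present, so $\mathrm{An}[S]=\{1,\dots,j\}$. In $\mathcal M(S)$, any two vertices that differ by at most $\ell+1$ are adjacent, except possibly $j-\ell$ and $j$. Indeed, if $i+\ell<j$, then $i$ and $i+\ell$ have the common child $i+\ell+1\le j$.

List $\{1,\dots,j\}\setminus Z$ in increasing order. As $Z$ contains no cluster, successive entries differ by at most $\ell+1$. They are therefore adjacent, unless they are $j-\ell$ and $j$. Outside this exceptional case, $\mathcal M(S)-Z$ is connected.

In the exceptional case, $S$ contains the $\ell$ vertices $j-\ell+1,\dots,j$, and the entries before $j$ form a connected set. If $j-\ell=1$, the list is $1,j$. Then $\{x,y\}=\{1,j\}$ and $S$ is a cluster, a contradiction. If $j-\ell>1$, then $j-\ell-1\notin S$, since it would complete a cluster. This vertex is on the list and is a parent of $j$, so $\mathcal M(S)-Z$ is again connected. By (F1), $x\not\perp y\mid Z$, which proves the claim.

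Now let $G$ be a uniformly random relabeling of $G_0$. A fixed set of at most $s+2$ labels contains a given cluster with probability at most $((s+2)/d)^{\ell+1}$. A fixed test therefore finds an independence with probability at most
$$\rho=(\ell+1)(s+2)^{\ell+1}d^{-\ell}.$$

Take a learner of cost $Q$ and fix its random bits. Define a reference run by answering "dependent" to every test, for at most $Q$ tests. The actual run differs from it with probability at most $Q\rho$.

If the reference run outputs a graph without edges, that output is wrong. If it outputs a graph with an edge, that pair is adjacent in $G$ with probability at most $\Delta/(d-1)\le1/3$. Averaging over the random bits gives $2/3\le Q\rho+1/3$. Hence $Q\ge1/(3\rho)$. ∎

### C.4 Proof of Theorem 1.1

A learner may ignore the ordering, so $Q_s^{\rm ord}\le Q_s$. For $\Delta\le s<(\Delta-1)^2$, Theorems 4.5 and 5.1 therefore give both entries of the first column. For $s\ge(\Delta-1)^2$, Theorems 4.5 and 5.3 bound $Q_s$, and Theorem 3.4 gives $Q_s^{\rm ord}=O(d^2)$.

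It remains to show that $Q_s^{\rm ord}=\Omega(d^2)$. Fix an ordering, and let $G$ have a single uniformly random edge consistent with it. A test $(x,y,Z)$ finds dependence exactly when $\{x,y\}$ is this edge. Fix the random bits of a learner of cost $Q$, and consider the run in which every answer is "independent". The learner can succeed only if the edge is one of the at most $Q$ pairs tested in this run, or is the single edge of its output. Thus $2/3\le(Q+1)/\binom d2$. ∎
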